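# Uniquely solvable causal loops separate classical, finite-dimensional and infinite-dimensional quantum noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Acyclic causal structures can distinguish classical from quantum explanations only if they contain latent vertices. We show that feedback removes this requirement. We consider causal models in which every variable is observed, takes values in a fixed finite set, and is the outcome of a projective measurement on its own independent noise system. Such a model is uniquely solvable if its equations have exactly one solution for every state of the noise. For graphs without directed cycles of length one or two, we prove a dichotomy. If the graph is acyclic, classical and quantum noise give the same distributions. If it has a cycle, then among uniquely solvable models, finite-dimensional quantum noise produces distributions at positive distance from all classical ones, and infinite-dimensional noise produces distributions at positive distance from all finite-dimensional ones. Quantum compatibility is then also undecidable. All of this holds for observational data on the directed triangle, without entanglement. The proof embeds arbitrary contextuality scenarios into a single loop. For cycles of length two, we obtain a classical-quantum gap from interventional data. With two measurement settings, we also obtain a gap that survives a classical latent common cause.

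## 1 Introduction

Comparing the correlations that different theories produce in a given causal structure is a basic way of certifying non-classicality. In acyclic structures, this relies on latent vertices. When every vertex is observed and has only its own noise, classical, quantum and post-quantum theories yield the same distributions [HLP14].

Ferradini, Gitton and Vilasini [FGV25a] extended finite-dimensional quantum causal modelling to arbitrary directed graphs, with a probability rule based on post-selected teleportation and a sound and complete separation criterion. They asked whether a genuinely cyclic graph can support a gap between classical and quantum correlations. They also raised the possibility that consistent loops distinguish finite-dimensional from infinite-dimensional systems.

Both questions depend on which loops count as consistent. The standard classical requirement is *unique solvability*: for each value of the noise, the structural equations have exactly one solution [Hal00, BFPM21]. This excludes both the grandfather paradox and the bootstrap paradox. A stronger requirement, consistency under arbitrary local operations, underlies process matrices and the cyclic models of [BLO21]. In that setting, Kunjwal and Oreshkov [KO23] identified correlations that no consistent deterministic classical process reproduces. Their separations use a process shared among the parties. We know of no earlier separation in which the mechanisms have independent noise and exchange only the observed classical values.

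**Contributions.** We define unique solvability for quantum noise and answer both questions affirmatively for this class. Our main technical result shows that every chordless cycle of length at least three contains an exact copy of every contextuality scenario. The copy preserves the distinction between classical, finite-dimensional and infinite-dimensional realisations, as well as their limits. Consequently, each such cycle separates these three classes by positive distances, and its quantum compatibility problem is undecidable. The dimension gap has no analogue in tensor-product Bell scenarios, where finite-dimensional correlations are dense [SW08].

The separations are between *uniquely solvable* models with projective mechanisms and, except in Theorem 9, fixed alphabets. Our distributions do have classical explanations in the wider framework of [FGV25a, FGV25b]. The results say that every such explanation must contain noise values with no solution or with several.

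### 1.1 Structure of the paper

Section 2 explains the main ideas through an example.

- **Framework and embedding:** Section 3 defines uniquely solvable quantum models, and Section 4 maps contextuality scenarios to loops.
- **Separations:** Section 5 gives the dichotomy theorem and treats cycles of length two.
- **Context:** Section 6 relates the results to other frameworks, and Section 7 lists open questions.

The main proofs are in Appendices A and B.

### 1.2 Notation

Graphs $G=(V,E)$ are finite and directed, with no self-loops, and $\mathrm{Pa}(v)$ is the set of parents of $v$. A directed cycle is *chordless* if no other edge joins two of its vertices. Each vertex has a finite alphabet $\mathcal X_v$. A *kernel* at $v$ is a conditional distribution $p_v(x_v|x_{\mathrm{Pa}(v)})$. Hilbert spaces are non-zero and may be infinite-dimensional. PVM stands for projection-valued measure, and $[\,\cdot\,]$ is the indicator of a statement.

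## 2 Overview of the main ideas through an example

**Contextuality as a paradox.** Consider the loop $A\rightleftarrows B$. The value of $B$ names a measurement context, and $A$ is the outcome obtained in that context. Suppose that contexts $y$ and $y'$ share an outcome $k$. Let $B$ act as the feedback controller

$$g(a)=\begin{cases}y' & a=k,\\ y& a\neq k.\end{cases}\tag{1}$$

If $A$ responds through a function $f$, the number of solutions of the loop is

$$[f(y')=k]+[f(y)\neq k].\tag{2}$$

This equals one exactly when $k$ occurs in both contexts or in neither. Unique solvability under all such controllers is therefore non-contextuality, and a Kochen–Specker set [KS67] admits no suitable $f$. For quantum noise, (2) becomes $P_k+(1-P_k)=1$, where $P_k$ is the projector shared by the two contexts. The quantum loop is always consistent.

**Removing the choice of controller.** On a bare cycle, nobody chooses the controller. It must be selected by noise, and a competing model could select different controllers for different values of $A$. We prevent this with a third vertex, which attaches a random tag naming the controller. The vertex $B$ occasionally tests this tag. Unique solvability then forces the tag to be independent of $A$ as an operator, whatever the dimension of the competing model.

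## 3 Uniquely solvable quantum causal models

**Definition 1 (Structural model).** A *structural model* on $G$ assigns to each vertex $v$:

1. a Hilbert space $\mathcal H_v$ with a density operator $\rho_v$, called the noise;
2. for each value $z$ of the parents of $v$, a PVM $\{E^v_{x|z}\}_{x\in\mathcal X_v}$ on $\mathcal H_v$.

Its kernels are $p_v(x|z)=\mathrm{Tr}[\rho_vE^v_{x|z}]$. The model is *classical* if the projectors at each vertex commute. It is *finite-dimensional* if every $\mathcal H_v$ is.

**Definition 2 (Unique solvability).** A structural model is *uniquely solvable* if

$$N:=\sum_x\ \bigotimes_{v\in V}E^v_{x_v|x_{\mathrm{Pa}(v)}}=1.\tag{3}$$

Its distribution is then $P(x)=\prod_vp_v(x_v|x_{\mathrm{Pa}(v)})$. Following [BFPM21], it is *simple* if it remains uniquely solvable when any set of vertices is fixed to constant values by intervention.

Three comments explain these definitions.

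- In a classical model, the joint eigenspaces at $v$ are labelled by response functions, and $N$ counts solutions. Equation (3) is thus ordinary unique solvability. Conversely, an almost surely uniquely solvable functional model with independent noises takes this form once response functions of probability zero are discarded.
- A finite-dimensional structural model is a causal model in the sense of [FGV25a], with one exogenous quantum parent per vertex. Their rule gives $P(x)\propto\prod_vp_v$, and their Markov property is $\mathrm{Tr}[N\bigotimes_v\rho_v]=1$. Equation (3) says that this property holds for every state of the noise.
- Projectivity is the counterpart of requiring structural equations to be functions. An unsharp measurement contains further noise, which belongs in $\mathcal H_v$.

For fixed alphabets, let $\mathcal C(G)$, $\mathcal Q_{\rm fin}(G)$ and $\mathcal Q(G)$ be the sets of distributions of uniquely solvable classical, finite-dimensional and arbitrary models. Let $\mathcal M(G)$ be the set of products of kernels that sum to one. These are the distributions of the averagely uniquely solvable models of [FGV25b]. We have

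$$\mathcal C(G)\subseteq\mathcal Q_{\rm fin}(G)\subseteq\mathcal Q(G)\subseteq\mathcal M(G).$$

**Lemma 3 (Consequences of unique solvability).** *In a uniquely solvable model:*

*(a) for any $x\neq x'$, some vertex $v$ satisfies $E^v_{x_v|x_{\mathrm{Pa}(v)}}E^v_{x'_v|x'_{\mathrm{Pa}(v)}}=0$;*

*(b) every vertex $v$ satisfies $\sum_xE^v_{x_v|x_{\mathrm{Pa}(v)}}\prod_{w\neq v}p_w(x_w|x_{\mathrm{Pa}(w)})=1$.*

*Proof.* Projectors that sum to the identity are pairwise orthogonal, and a tensor product vanishes only if a factor does. This gives (a). Evaluating (3) in the states $\rho_w$ for $w\neq v$ gives (b). ∎

## 4 Mapping contextuality scenarios to causal loops

### 4.1 Contextuality scenarios

We use the hypergraph formalism of [AFLS15].

**Definition 4 (Scenario).** A *scenario* $\Gamma=(K,\mathcal Y)$ is a finite set $K$, with at least two elements, covered by a family $\mathcal Y$ of subsets called *contexts*.

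- A *probabilistic model* is a map $\pi:K\to[0,1]$ with $\sum_{k\in y}\pi_k=1$ for all $y\in\mathcal Y$.
- A *representation* is a family of projectors with $\sum_{k\in y}P_k=1$ for all $y\in\mathcal Y$.

The sets $\mathcal C(\Gamma)$, $\mathcal Q_{\rm fin}(\Gamma)$ and $\mathcal Q(\Gamma)$ consist of the models $\pi_k=\mathrm{Tr}[\rho P_k]$ arising from commuting, finite-dimensional and arbitrary representations.

Call $\Gamma$ *separated* if, for all distinct $k,l$, some context contains $l$ but not $k$, and some context contains neither. This costs no generality. For each $l\in K$, add new elements $l_1,l_2,l_3$ and the contexts $\{l,l_1\},\{l_1,l_2\},\{l_2,l_3\},\{l_3,l\}$. Models and representations extend uniquely. Every element now lies in two pairs with different partners, and there are four disjoint pairs, so the new scenario is separated.

### 4.2 The loop of a scenario

Fix a separated scenario with $K=\{0,\dots,m-1\}$ and a probabilistic model $\pi$. Two contexts *agree on* $k$ if both contain $k$ or neither does. List the triples $(k,y,y')$ for which $y,y'$ agree on $k$ as $s=1,\dots,L$. Let $g_s$ be the corresponding controller (1).

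Suppose that $G$ has a chordless cycle

$$A\to R\to B\to W_1\to\dots\to W_{n-3}\to A,\qquad n\geq3.$$

Give all other vertices one-element alphabets. On the cycle, set

$$\mathcal X_A=K,\qquad\mathcal X_R=K\times\{1,\dots,L\},\qquad\mathcal X_B=\mathcal X_{W_i}=\mathcal Y\sqcup K.$$

We call the second component of $R$ the *tag*. Values of $B$ that lie in $K$ are called *commands*. Put $\eta=1/(18(m-1))$, and define two families of distributions on $K$:

$$u_y(a)=\frac{1-\pi_a[a\in y]}{m-1},\qquad t(a|s)=\begin{cases}m^{-s}&a\neq0,\\1-(m-1)m^{-s}&a=0.\end{cases}$$

For contexts $y$ and commands $k$, the kernels are

$$\begin{aligned}
p_A(a|y)&=\eta\,\pi_a[a\in y]+\tfrac{1-\eta}{m},\qquad p_A(a|k)=\tfrac12[a=k]+\tfrac1{2m},\\
p_R(a',s|a)&=\tfrac{3}{4L}[a'=a]+\tfrac1{4mL},\\
p_B(b|a,s)&=\tfrac34[b=g_s(a)]+\tfrac1{12}[b\in K]\big(t(b|s)+u_{g_s(a)}(b)\big)+\tfrac1{12|\mathcal X_B|},\\
p_{W_i}(b'|b)&=\tfrac34[b'=b]+\tfrac1{4|\mathcal X_B|}.
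\end{aligned}\tag{4}$$

All of them are strictly positive. Denote their product by $P_\pi$. It is a polynomial in $\pi$ with rational coefficients.

In $p_B$, the term $t$ tests the tag. The term $u$ cancels the influence of $\pi$ on that test.

**Theorem 5 (Embedding theorem).** *Let $\Gamma$ be separated, and let $G$ have a chordless cycle of length at least three, with the alphabets above. For every probabilistic model $\pi$ we have $P_\pi\in\mathcal M(G)$. For each $\mathcal T\in\{\mathcal C,\mathcal Q_{\rm fin},\mathcal Q\}$,*

$$P_\pi\in\mathcal T(G)\iff\pi\in\mathcal T(\Gamma),\qquad\quad P_\pi\in\overline{\mathcal T(G)}\iff\pi\in\overline{\mathcal T(\Gamma)}.$$

*If $\pi\in\mathcal T(\Gamma)$, the model realising $P_\pi$ can be chosen simple, with commuting projectors at every vertex other than $A$.*

The theorem is proven in Appendix A. The competing models that it rules out may be quantum at every vertex and need not be simple.

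## 5 A dichotomy theorem for correlation gaps

### 5.1 Graphs without cycles of length two

**Lemma 6 (Three scenarios).** *There are scenarios $\Gamma_1,\Gamma_2,\Gamma_3$ such that:*

1. *$\Gamma_1$ has a four-dimensional representation but no commuting one;*
2. *$\Gamma_2$ has a representation but no finite-dimensional one;*
3. *$\Gamma_3$ has a probabilistic model but no representation.*

These are known phenomena [Mer90, Per91, Slo20, Spe60]. Explicit examples are given in Appendix B.

**Theorem 7 (Dichotomy theorem).** *Let $G$ have no directed cycle of length one or two.*

**(Acyclic case)** *If $G$ is acyclic, then $\mathcal C(G)=\mathcal Q_{\rm fin}(G)=\mathcal Q(G)=\mathcal M(G)$ for all alphabets.*

**(Cyclic case)** *If $G$ has a directed cycle, then each of the sets*

$$\mathcal Q_{\rm fin}(G)\setminus\overline{\mathcal C(G)},\qquad\mathcal Q(G)\setminus\overline{\mathcal Q_{\rm fin}(G)},\qquad\mathcal M(G)\setminus\overline{\mathcal Q(G)}$$

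*is non-empty for suitable finite alphabets. Moreover, no algorithm decides, given alphabets and a rational distribution, whether that distribution lies in $\mathcal Q(G)$.*

*The conclusions of the cyclic case hold for any graph with a chordless cycle of length at least three.*

Conditional independences do not reveal these gaps. Each $P_\pi$ factorises along the edges of the cycle, so it satisfies every $d$-separation of $G$.

### 5.2 Cycles of length two

On the bare loop $A\rightleftarrows B$, every distribution is classical, because one edge suffices to produce it. A gap appears when interventions are allowed. Fixing all vertices except $v$ reveals the kernel $p_v$, and the kernels determine all interventional distributions of a simple model.

**Theorem 8 (Interventional dichotomy).** *A graph without self-loops has a directed cycle if and only if, for some alphabets, it carries a simple finite-dimensional model whose kernels are not those of any uniquely solvable classical model.*

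Measurement settings give a gap that also withstands confounding. Let $\Gamma_1=(K,\mathcal Y)$ be the 24-element scenario of Appendix B, and consider

$$X\to A\rightleftarrows B\leftarrow Y.$$

The settings $x\in K$ and $y\in\mathcal Y$ are uniform and independent. The *agreement game* is won if $a=b\in y$ and, whenever $x\in y$, also $a=x$.

**Theorem 9 (Agreement game).**

1. *A simple model whose only non-classical noise is a four-dimensional system at $A$ wins with probability $1$.*
2. *Uniquely solvable classical models win with probability at most $575/576$. This holds even with larger alphabets, and even if $A$ and $B$ share a classical latent variable independent of $X$ and $Y$.*
3. *Mixtures of correlations in which $Y$ does not signal to $A$, or $X$ does not signal to $B$, win with probability at most $7/8$.*

The winning correlation thus needs both the loop and quantum noise. By part 3, entanglement cannot replace either edge of the loop.

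## 6 Relationships to other frameworks

1. **Cyclic functional models.** Averagely uniquely solvable models were shown in [FGV25b] to form a strictly larger class than uniquely solvable ones. Theorem 7 places two quantum classes strictly between them, at the level of observed distributions.

2. **Process matrices.** The antinomicity of [KO23] is the closest notion to ours, since it also takes consistent deterministic models as the classical benchmark. It builds on the discovery that consistent classical processes need not be mixtures of consistent deterministic ones [BW16]. Our models are consistent under interventions that fix values, but they need not be consistent under arbitrary local operations.

3. **Loops and product measurements.** Classical communication without causal order is known to implement non-local product measurements [AOKM17, KB23]. The terms of (3) form such a measurement. Lemma 3(a) parallels the exclusivity criterion for process functions of Dourdent et al. [DLB+26], who also announce a connection between process functions and contextuality scenarios.

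4. **Contextuality.** The analogy between contextuality and self-referential paradoxes is developed in [ABK+15]. The algebraic source of our undecidability result is Slofstra's theorem [Slo20], which Fritz [Fri21] carried over to contextuality scenarios. The example $\Gamma_2$ follows the idea of constraint systems that have representations but no traces [PS23]. The agreement game uses the ray-versus-basis questions familiar from Kochen–Specker games. What we add is that unique solvability enforces the relevant operator relations, from observational data on a graph with no latent common cause.

## 7 Discussion and outlook

In uniquely solvable models, a directed cycle can play the role that a latent common cause plays in Bell's theorem. Several questions remain.

- **Cycles of length two.** We have not classified the observational gaps of graphs whose chordless cycles all have length two. We also do not know whether interventions on $A\rightleftarrows B$ alone can witness infinite dimension.
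- **Alphabets and approximate consistency.** Theorem 7 compares models with the same alphabets that satisfy (3) exactly. We make no claim that the dimension gap survives if competing models may use additional, never observed values, or may violate (3) slightly. Explicit bounds on the distances would also be useful.
- **Laboratory feedback.** The winning model of Theorem 9 needs no closed timelike curve. If its loop is iterated starting at $B$, only commuting projectors are measured, and the iteration settles on the solution. A classical imitation would have to depart from a uniquely solvable model, for instance by updating its noise between rounds. Quantifying the memory this requires would connect the game to sequential tests of contextuality.

## A Proofs of Section 4

We first prove three rigidity lemmas.

**Lemma 10 (Kernels on a cycle are identifiable).** *Let $n\geq3$, and let $p_i(x_i|x_{i-1})$, $i\in\mathbb Z_n$, be strictly positive kernels. No other family of kernels on the same alphabets has the same product. If the products of a sequence of families converge to $\prod_ip_i$, then the families converge to $(p_i)$.*

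*Proof.* Suppose that $(p'_i)$ has the same product. Then each $p_i'$ is positive, and the functions $h_i=\log(p'_i/p_i)$ satisfy

$$\sum_ih_i(x_{i-1},x_i)=0\quad\text{for all }x.$$

As $n\geq3$, only $h_i$ involves both $x_{i-1}$ and $x_i$. Fixing the other variables shows that $h_i$ is a function of $x_{i-1}$ plus a function of $x_i$. Its expectation therefore depends only on the two marginals.

The composition of the $p_i$ around the cycle is a positive stochastic matrix. Its stationary vector gives positive distributions $\mu_i$ with $\mu_i(x')=\sum_x\mu_{i-1}(x)p_i(x'|x)$ for all $i$. Averaging the identity above over $\prod_i\mu_i$, we obtain

$$0=\sum_i\sum_{x,x'}\mu_{i-1}(x)p_i(x'|x)h_i(x,x')=-\sum_i\sum_x\mu_{i-1}(x)\,D\big(p_i(\cdot|x)\,\|\,p'_i(\cdot|x)\big).$$

Relative entropy is positive unless its arguments coincide, so $p'_i=p_i$. The statement about sequences follows because the set of families of kernels is compact. ∎

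**Lemma 11 (Rigidity of tags).** *Let $m\geq2$. For $a=0,\dots,m-1$, let $\{T_{s|a}\}_{s=1}^L$ be PVMs on a common Hilbert space. Put*

$$H_a=\sum_sm^{-s}T_{s|a},\qquad\Delta=\sum_{a\neq0}H_a-(m-1)H_0.$$

*If $\Delta=0$, then $T_{s|a}=T_{s|0}$ for all $s,a$. Along any sequence of such families with fixed $m,L$ and $\|\Delta\|\to0$, we have $\|T_{s|a}-T_{s|0}\|\to0$.*

*Proof.* Suppose $\Delta=0$. We have $0\leq H_a\leq1/m$, and the eigenspace of $H_a$ for $1/m$ is the range of $T_{1|a}$. A unit vector $\xi$ in the range of $T_{1|0}$ satisfies

$$\sum_{a\neq0}\langle\xi,H_a\xi\rangle=\frac{m-1}m.$$

Every term must then equal $1/m$, so $T_{1|0}\leq T_{1|a}$ for all $a$.

If the range of $T_{1|a}-T_{1|0}$ contained a unit vector $\xi$, we would have

$$\frac1m\leq\sum_{a'\neq0}\langle\xi,H_{a'}\xi\rangle=(m-1)\langle\xi,H_0\xi\rangle\leq\frac{m-1}{m^2},$$

which is false. Hence $T_{1|a}=T_{1|0}$. Restrict to the orthogonal complement of this common range, multiply by $m$, and use induction on $L$.

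For the second statement, consider the C\*-algebra of bounded sequences of operators, modulo sequences whose norms tend to zero. The given sequences define PVMs in this algebra with $\Delta=0$. Apply the first statement in a faithful unital representation. ∎

**Lemma 12 (Non-contextual measurements).** *Let $\Gamma$ be separated. For $y\in\mathcal Y$, let $\{E_{k|y}\}_{k\in K}$ be PVMs such that $E_{k|y}=E_{k|y'}$ whenever $y,y'$ agree on $k$. Then*

$$E_{k|y}=Z_k+[k\in y]P_k,$$

*where the $Z_k$ are mutually orthogonal projectors, the $P_k$ are projectors below $\Pi:=1-\sum_kZ_k$, and $\sum_{k\in y}P_k=\Pi$ for all $y$.*

*Proof.* Let $Z_k$ be the common value of $E_{k|y}$ for $k\notin y$. Let $\tilde P_k$ be its common value for $k\in y$.

For $l\neq k$, a context containing neither gives $Z_kZ_l=0$. A context containing $l$ but not $k$ gives $Z_k\tilde P_l=0$. Thus $Z_kE_{l|y}=0$ for all $y$ and all $l\neq k$. Since each PVM sums to the identity, $Z_k\leq\tilde P_k$. The projectors $P_k=\tilde P_k-Z_k$ have the stated properties. ∎

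### Proof of Theorem 5

Vertices outside the cycle have only the identity projector and can be ignored. The cycle is chordless, so each remaining mechanism depends only on its predecessor.

**Step 1: the return kernel.** Let $r(a|a',s)$ be the composition of the kernels of $B,W_1,\dots,W_{n-3},A$. Write $y=g_s(a')$. Up to terms that depend only on $a$, the sum $\sum_bp_A(a|b)p_B(b|a',s)$ equals

$$\tfrac34\eta\,\pi_a[a\in y]+\tfrac1{24}u_y(a)+\tfrac1{24}t(a|s).$$

By the choice of $\eta$, the first two terms add up to the constant $1/(24(m-1))$. Each $W_i$ transmits its input with probability $3/4$ and otherwise forgets it. With $\kappa=\frac1{24}(3/4)^{n-3}$, we get

$$r(a|a',s)=c(a)+\kappa\,t(a|s),\qquad\sum_ac(a)=1-\kappa,\tag{5}$$

for some function $c$. Under $p_R(\cdot|a)$, the tag is uniform for every $a$. Therefore

$$\sum_xP_\pi(x)=\sum_{a,a',s}p_R(a',s|a)\,r(a|a',s)=1-\kappa+\frac\kappa L\sum_{a,s}t(a|s)=1,$$

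so $P_\pi\in\mathcal M(G)$.

**Step 2: from a representation to a model.** Let $\pi_k=\mathrm{Tr}[\rho P_k]$ for a representation on $\mathcal H$. We give $R$, $B$ and the $W_i$ classical noise, described by the following random response functions. Constants are always drawn uniformly.

- Each $W_i$ is the identity with probability $3/4$, and otherwise a constant.
- With probability $3/4$, $R$ draws a uniform tag $s$ and responds with $a\mapsto(a,s)$. Otherwise it is a constant.
- With probability $3/4$, $B$ responds with $(a,s)\mapsto g_s(a)$. It uses each of the following modes with probability $1/12$:
  - (i) It is a constant.
  - (ii) For each $s$, it draws a command from $t(\cdot|s)$ and returns it on every input $(a,s)$.
  - (iii) For each $s=(k,y,y')$, it draws commands $d\sim u_y$ and $d'\sim u_{y'}$, coupled so that $d=k$ exactly when $d'=k$. It returns $d'$ on $(k,s)$, and $d$ on $(a,s)$ for $a\neq k$.

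The coupling in (iii) exists because $u_y(k)=u_{y'}(k)$.

The noise of $A$ has two independent parts. The first is $\mathcal H\oplus\mathbb C^m$, in the state $\eta\rho\oplus\frac{1-\eta}m1$. On a context $y$, the vertex $A$ measures

$$E_{a|y}=[a\in y]P_a\oplus|a\rangle\langle a|.$$

The second part is classical and is used on commands. With probability $1/2$, $A$ copies the command, and otherwise it returns a constant. This model has the kernels (4).

To check (3), fix the values of all classical noises. Then $N=\sum_aE_{a|b(a)}$, where $b(a)$ is the value returned to $A$ when it outputs $a$. There are three cases.

- If $R$ or some $W_i$ is constant, or $B$ is in mode (i) or (ii), then $b(a)$ is constant. Hence $N=1$.
- If $b=g_s$ with $s=(k,y,y')$, then $N=E_{k|y'}+\sum_{a\neq k}E_{a|y}$. This equals $1$ because $E_{k|y'}=E_{k|y}$.
- In mode (iii), a constant response of $A$ gives one solution. If $A$ copies, the unique solution is $a=d$.

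Fixing any vertex of the cycle leaves an acyclic system, so the model is simple. It is classical or finite-dimensional whenever the representation is. This proves both implications from right to left, the second by continuity of $\pi\mapsto P_\pi$.

**Step 3: from a model to a representation.** Take a sequence of uniquely solvable models of type $\mathcal T$ whose distributions converge to $P_\pi$. If $P_\pi\in\mathcal T(G)$, take a constant sequence. We suppress the sequence index. By Lemma 10, the kernels converge to (4).

Let $F_{(a',s)|a}$ be the projectors at $R$, and put $T_{s|a}=\sum_{a'}F_{(a',s)|a}$. Lemma 3(b) at $R$, together with convergence of the kernels, gives

$$\sum_{a,a',s}r(a|a',s)\,F_{(a',s)|a}\to1$$

in operator norm. By (5) and the definition of $t$, the left side equals $1+\kappa\Delta$, with $\Delta$ as in Lemma 11. Hence $\|T_{s|a}-T_{s|0}\|\to0$ for all $s,a$.

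Fix $s$, and write $F_a=F_{(a,s)|a}$. Let $\psi=\rho_R^{1/2}$ and $\tau=T_{s|0}\psi$, and let $\|\cdot\|_2$ be the Hilbert–Schmidt norm. Then $\|\tau\|_2^2\to1/L$. Since $F_aT_{s|a}=F_a$, we also have $\|F_a\tau-F_a\psi\|_2\to0$. It follows that

$$\lim\|F_a\tau\|_2^2=p_R(a,s|a)\geq\frac3{4L}.$$

Orthogonal projectors $F_a,F_{a'}$ would satisfy $\|F_a\tau\|_2^2+\|F_{a'}\tau\|_2^2\leq\|\tau\|_2^2$. Therefore $F_aF_{a'}\neq0$ sufficiently far along the sequence.

Now consider the configuration

$$A=a,\qquad R=(a,s),\qquad B=W_1=\dots=W_{n-3}=g_s(a),$$

and the corresponding configuration for $a'\neq a$. Their projectors at $R$ are not orthogonal, as just shown. At $B$ and at each $W_i$, both projectors eventually have probability above $1/2$ in the same state, so they are not orthogonal either. By Lemma 3(a), the projectors at $A$ must be orthogonal:

$$E_{a|g_s(a)}\,E_{a'|g_s(a')}=0.$$

There are finitely many choices of $s,a,a'$, so these identities eventually hold simultaneously and exactly.

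For $s=(k,y,y')$, they say that $E_{k|y'}$ is orthogonal to $E_{a|y}$ for every $a\neq k$. Hence $E_{k|y'}\leq E_{k|y}$. The triple $(k,y',y)$ gives the reverse inequality, so Lemma 12 applies.

Each $k$ belongs to some context and is absent from another. Comparing with $p_A$ in (4) therefore gives

$$\mathrm{Tr}[\rho_AP_k]\to\eta\pi_k,\qquad\mathrm{Tr}[\rho_A\Pi]\to\eta>0.$$

The $P_k$ form a representation on the range of $\Pi$, and it is commuting or finite-dimensional whenever the model is. The normalised compression of $\rho_A$ to this range gives elements of $\mathcal T(\Gamma)$ converging to $\pi$. For a constant sequence they equal $\pi$. ∎

## B Proofs of Section 5

**Constraint systems.** A *constraint system* has finitely many variables with finite value sets. Each constraint $c$ lists the allowed joint values $\sigma$ of some of the variables. An *operator solution* assigns a PVM to each variable, so that the PVMs within each constraint commute and forbidden joint values have zero projector.

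The associated scenario has one element $(c,\sigma)$ for each allowed joint value. Its contexts are the sets $\{(c,\sigma)\}_\sigma$ for each $c$, and the sets

$$\{(c,\sigma):\sigma_i=z\}\cup\{(c',\sigma'):\sigma'_i\neq z\}$$

for distinct constraints $c,c'$ sharing a variable $i$, and values $z$ of that variable.

The first kind of context gives a PVM for each constraint. The second says that the marginal PVMs of a shared variable coincide. Representations of the scenario therefore correspond to operator solutions on the same space.

### Proof of Lemma 6

**The scenario $\Gamma_1$.** Take the magic square [Mer90]. It has nine signs $M_{ij}$, with row products $+1$ and column products $-1$. Multiplying all nine entries shows that there is no scalar solution, and hence no commuting one. In terms of Pauli matrices, an operator solution is

$$\begin{pmatrix}X\otimes1&1\otimes X&X\otimes X\\1\otimes Z&Z\otimes1&Z\otimes Z\\-X\otimes Z&-Z\otimes X&Y\otimes Y\end{pmatrix}.$$

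The scenario has 24 elements, represented here by rank-one projectors, and 24 contexts [Per91]. Each context has four elements, and each element lies in four contexts. There is no *colouring*, meaning a subset of $K$ that meets every context exactly once.

In any operator solution, computing $M_{33}$ from its row and from its column gives

$$M_{11}M_{21}M_{12}M_{22}=-M_{11}M_{12}M_{21}M_{22}.$$

So $M_{12}$ and $M_{21}$ anticommute.

**The scenario $\Gamma_2$.** Take a variable $q\in\{1,2,3\}$, and consider the three pairs

$$(I,J)=(\{1\},\{2\}),\quad(\{1\},\{3\}),\quad(\{1\},\{2,3\}).$$

For each pair, add nine variables $M_{ij}\in\{0,\pm1\}$ with the following constraints.

- Each row and each column is either identically zero, or consists of signs obeying the magic-square rule.
- $M_{12}$ equals $+1$ if $q\in I$, equals $-1$ if $q\in J$, and equals $0$ otherwise.

In an operator solution, let $Q_1,Q_2,Q_3$ be the PVM of $q$, and write $Q_I=\sum_{i\in I}Q_i$. For each pair, all nine operators satisfy $M_{ij}^2=Q_I+Q_J$, and they solve the magic square on the range of this projector. Since $M_{21}$ anticommutes with $M_{12}=Q_I-Q_J$, the projectors $Q_I$ and $Q_J$ have equal rank.

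The ranks $d_i$ of the $Q_i$ thus satisfy

$$d_1=d_2,\qquad d_1=d_3,\qquad d_1=d_2+d_3.$$

In finite dimension they all vanish, which is impossible.

On $\ell^2$, choose three projectors $Q_i$ of infinite rank summing to the identity. For each pair, identify the range of $Q_I+Q_J$ with $\mathbb C^4\otimes\ell^2$, so that $Q_I-Q_J$ becomes $(1\otimes X)\otimes1$. Use the solution above on this range, and extend it by zero. This is an operator solution.

**The scenario $\Gamma_3$.** Take the contexts $\{1,2\},\{2,3\},\{1,3\}$. The assignment $\pi_k=1/2$ is a probabilistic model. A representation would have $P_1=\frac12$, which is not a projector. ∎

### Proof of Theorem 7

**(Acyclic case)** Every kernel is the average of a random response function, obtained by sampling an output independently for each parental value. On an acyclic graph, any family of response functions has exactly one solution. Hence $\mathcal M(G)\subseteq\mathcal C(G)$.

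**(Cyclic case)** A shortest directed cycle is chordless, and by assumption it has length at least three. Only the existence of such a cycle is used below.

Pass to the separated versions of the scenarios in Lemma 6. Choose $\pi\in\mathcal Q_{\rm fin}(\Gamma_1)$, $\pi\in\mathcal Q(\Gamma_2)$, and the probabilistic model of $\Gamma_3$. The sets $\mathcal C(\Gamma_1)$, $\mathcal Q_{\rm fin}(\Gamma_2)$ and $\mathcal Q(\Gamma_3)$ are empty, so Theorem 5 gives the three separations.

For undecidability, consider a linear system over $\mathbb Z_2$, with equations $\sum_{i\in c}z_i=\beta_c$. Its *solution group* is generated by involutions $x_i$ and a central involution $J$. Generators in a common equation commute, and $\prod_{i\in c}x_i=J^{\beta_c}$. We use the theorem that it is undecidable whether $J=1$ in the solution group of a given system [Slo20, CLS17].

Regard the system as a constraint system on signs. Let $\Gamma$ be its separated scenario, and let $\ell$ be the largest number of variables in an equation. Systems with fewer than two allowed pairs $(c,\sigma)$ can be decided directly and are set aside. Operator solutions are precisely the unitary representations of the group that send $J$ to $-1$.

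If $J=1$, there is no such representation, and $\mathcal Q(\Gamma)$ is empty.

If $J\neq1$, use the $-1$ eigenspace of $J$ in the left regular representation, with the state $(\delta_1-\delta_J)/\sqrt2$. Every group element has expectation $0$ or $\pm1$. The projector for $(c,\sigma)$ is $\prod_{i\in c}(1+\sigma_ix_i)/2$. The resulting $\pi\in\mathcal Q(\Gamma)$ therefore has all its entries in $2^{-\ell}\mathbb Z$.

There are finitely many probabilistic models with entries in $2^{-\ell}\mathbb Z$, and their rational distributions $P_\pi$ are computable. By Theorem 5, one of these lies in $\mathcal Q(G)$ exactly when $J\neq1$. A membership algorithm would thus decide whether $J=1$. ∎

### Proof of Theorem 8

The acyclic case follows as in Theorem 7. If $G$ has a chordless cycle of length at least three, use the simple model that Theorem 5 provides for the separated version of $\Gamma_1$. It remains to treat a cycle $A\rightleftarrows B$, with one-element alphabets at all other vertices.

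Use $\Gamma_1$, with $\mathcal X_A=K$ and $\mathcal X_B=\mathcal Y$. Let $A$ measure $E_{a|y}=[a\in y]P_a$ in any state. Let $B$ apply the controller $g_s$ with probability proportional to $2^{-s}$, where $s$ runs over the triples defined in Section 4.2. Each controller gives $N=1$, so this model is simple.

Suppose that a uniquely solvable classical model has the same kernels. Let $f$ be a response function of $A$ with positive probability. Then $f(y)\in y$ for all $y$. Write $N_s\in\{0,1,2\}$ for the count (2) associated with $g_s$. Lemma 3(b) at $A$ gives

$$\sum_s2^{-s}(N_s-1)=0.$$

The first non-zero term would exceed all later terms combined in absolute value. Hence every $N_s$ equals one.

Consequently, $f(y')\in y$ implies $f(y)=f(y')$. The image of $f$ is then a colouring of $\Gamma_1$, a contradiction. ∎

### Proof of Theorem 9

**Part 1.** Identify $K$ with $\mathbb Z_{24}$, and use it as the alphabet of both $A$ and $B$. Let the noise of $A$ be a unit vector $\psi\in\mathbb C^4$. For each $x$, choose a unitary $U_x$ that maps $\psi$ into the range of $P_x$.

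On input $(x,b)$, the vertex $A$ tests the projector $U_x^\dagger P_bU_x$. It outputs $b$ if the test succeeds, and $b+1$ otherwise. On input $(y,a)$, the vertex $B$ outputs the first element of $y$ in the cyclic list $a,a+1,\dots$.

A solution must have $b\in y$. It cannot have $a=b+1$, since $B$ would then output a different element of $y$. For each pair of settings, the solution operator is therefore

$$\sum_{k\in y}U_x^\dagger P_kU_x=1,$$

and the solution is $a=b=k\in y$. If $x\in y$, then $k=x$ with certainty. Fixing $A$ or $B$ cuts the loop, so the model is simple.

**Part 2.** Fix a value of all noises, including the shared variable, for which every pair of settings gives a unique solution. The mechanisms become functions $a=f(x,b)$ and $b=g(y,a)$. Suppose that all 576 pairs of settings are won.

Taking $x=k\in y$ shows that $g(y,k)=k$ for every $k\in y$. Now fix $x$, and let

$$S=\{k\in K:f(x,k)=k\}.$$

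Each element of $S\cap y$ gives a solution for $(x,y)$, so uniqueness implies $|S\cap y|\leq1$. Winning implies $|S\cap y|\geq1$. Thus $S$ is a colouring, a contradiction. Almost every value of the noise therefore loses on at least one pair of settings.

**Part 3.** If the distribution of $a$ does not depend on $y$, then $a\in y$ with probability at most $4/24$.

Suppose instead that the distribution of $b$ does not depend on $x$. The event $x\in y$ has probability $1/6$, and conditioned on it, $b=x$ with probability at most $1/4$. The game is then lost with probability at least $1/8$.

Both cases, and hence their mixtures, obey the bound $7/8$. ∎
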